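# The Limit of Performative Persuasion with Noisy Classifiers Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the performative persuasion model of Hossain, Mladenovic, Chen and Gidel, a platform uses imperfect classifiers to advise a user on what to share, and the shared content shapes the next round's prior. We show that no algorithm can tell whether this reduces misinformation in the long run. If the user initially strictly prefers sharing, the content distribution converges under every persuasive policy. Yet for every rational memory parameter $\lambda\in[0,1)$ and every small $\varepsilon$, there is a fixed platform for which the limit is undecidable. It has many popularity levels, a perfect misinformation classifier and a popularity classifier of accuracy $1-\varepsilon$. Given the prior, one cannot decide whether re-optimizing in each round shrinks the share of misinformation to an $\varepsilon$ fraction of its initial value or raises it from at most $\varepsilon$ to at least $1-\varepsilon$. For $\lambda=0$, the best long-run outcome over all persuasive policies cannot be approximated either. These instances use exact indifference and zero entries in the confusion matrix. If all entries are positive, the re-optimizing platform gains from signaling in only finitely many rounds, but predicting the limit is still PSPACE-hard.

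## 1 Introduction

A platform that wants less misinformation but does not want to censor can try to persuade. Hossain et al. [1] model this as Bayesian persuasion. The platform predicts whether a draft post is false and whether it will be popular. It then recommends sharing or not sharing, in a way that the user is willing to follow. One round of this interaction is a linear program.

The case for deploying such a system depends on what happens when it is repeated. Posts that are not shared disappear, the user's prior changes, and the platform solves a new program. Hossain et al. argue that the limit of this process is easy to determine. They give a sufficient condition for the platform to be better off at the limit, and they ask for necessary conditions. Behind this are two basic questions. Where does repeated persuasion lead? And what is the best that a patient platform can achieve?

With perfect classifiers, linear programming essentially answers both. We show that with arbitrarily small classification error, neither has an algorithmic answer in general. Noise lets a post's chance of survival depend on the recommendations for several predicted labels. This is enough for the content distribution to store counters, and for the one-round program to execute instructions on them.

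**Our contributions:** We assume throughout that the user initially strictly prefers sharing and that the memory parameter $\lambda\in[0,1)$ is rational. Section 4 shows that every persuasive policy converges and treats two tractable cases. It also shows by example that the descriptions of the limit in Theorems 3 and 4 of [1] fail under noise.

Section 5 contains the main result. For every $\lambda$, it is undecidable whether the process of [1] removes almost all misinformation or lets it take over (Theorem 1). Hence no decidable condition is both necessary and sufficient for the platform to benefit. The same construction makes the limit undecidable when a Bayes-optimal classifier is retrained on the population it accepted (Corollary 2). The construction uses many popularity levels, zero entries in the confusion matrix, and one level at which both parties are indifferent. Without the last two features the problem remains PSPACE-hard (Theorem 2).

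Section 6 lets the platform use any persuasive policy. For $\lambda=0$, its optimal long-run utility cannot be approximated (Theorem 3). We leave this last problem open for $\lambda>0$.

## 2 Related Works

Our model is that of [1], which builds on Bayesian persuasion [2] and its linear programming formulation [3]. Theorem numbers from [1] refer to its arXiv version. Gan et al. [4] study the complexity of persuasion in Markov decision processes, and Iyer et al. [5] study Markov persuasion with endogenous beliefs. In those models the state moves through a given transition kernel. Here the only dynamic is selection by the sender's own recommendations.

Performative prediction was introduced in [6] and extended to stateful environments in [7]. Much of this literature gives conditions under which retraining converges; see [8] for recent results. The closest hardness result is due to Anagnostides et al. [9], who prove that finding an approximately stable point is PPAD-complete beyond the contractive regime. Our obstacle is different: the process converges, and the difficulty is to say which point it reaches. Ferbach et al. [10] show that retraining on data curated by a fixed reward converges to the reward's maximizers. Our filter is re-optimized in every round, and no such description of the limit is possible.

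Undecidability is known for piecewise linear maps [11], partially observable planning [12] and replicator dynamics [13]. We borrow two standard ideas from that area: reduction from counter machines [14], and storing a counter in an exponent. The available operations are much more restricted here. Mass can only be deleted, and the confusion matrix is close to the identity. The same matrix entries determine both which operation is chosen and what it does.

## 3 Model

**States and Predictions:** A post has a state $\theta=(m,v)\in\Theta=\mathcal M\times\mathcal V$. Here $\mathcal M=\{\text{true},\text{false}\}$ and $\mathcal V$ is a finite set of popularity *levels*. The platform observes a predicted state $\hat\theta$, which we call a *label*, with probability $Q_{\hat\theta\theta}$, where $Q=Q^{\mathcal M}\otimes Q^{\mathcal V}$. A confusion matrix has *accuracy* $1-\varepsilon$ if all its diagonal entries are at least $1-\varepsilon$. We write $\phi(\mu)$ for the share of false posts under a distribution $\mu$.

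**Actions and Utilities:** Sharing a post gives the platform $u_\theta$ and the user $w_\theta$. Not sharing gives both zero, a normalization that does not change the optimal schemes. We assume $\langle\mu_0,w\rangle>0$ for the initial prior $\mu_0$. As in [1], an indifferent user follows the recommendation.

**Signaling Scheme:** It suffices to recommend actions [1, Proposition 1]. A scheme $h$ advises against sharing with probability $h_{\hat\theta}$ on label $\hat\theta$. We say that the label is *removed* if $h_{\hat\theta}=1$ and *kept* if $h_{\hat\theta}=0$. For a nonnegative vector $\nu$, the *scores* of a label are
$$U_{\hat\theta}(\nu)=\sum_\theta \nu_\theta Q_{\hat\theta\theta}u_\theta,\qquad W_{\hat\theta}(\nu)=\sum_\theta \nu_\theta Q_{\hat\theta\theta}w_\theta .$$
At a prior $\mu$ with $\langle\mu,w\rangle>0$, the linear program of [1] is
$$\min_{0\le h\le 1}\ \sum_{\hat\theta}h_{\hat\theta}U_{\hat\theta}(\mu)\quad\text{subject to}\quad\sum_{\hat\theta}h_{\hat\theta}W_{\hat\theta}(\mu)\le0. \tag{1}$$
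The constraint says that the user obeys "do not share". It implies that she also obeys "share". Feasible schemes are called *persuasive*.

**Performative Model:** In round $t$ the platform uses a scheme $h_t$ that is persuasive at $\mu_t$. A post in state $\theta$ is withheld with probability $r_{t,\theta}=\sum_{\hat\theta}h_{t,\hat\theta}Q_{\hat\theta\theta}$, so the probability of sharing is $P_t=1-\langle\mu_t,r_t\rangle$. With products of vectors taken coordinatewise, the next prior is
$$\mu_{t+1}=\lambda\mu_t+(1-\lambda)\frac{\mu_t(1-r_t)}{P_t}. \tag{2}$$
Any such sequence of schemes is a *persuasive policy*. The *myopic process*, which is the performative process of [1], solves (1) in every round.

## 4 Preliminaries

Proofs for this section are in Appendix A.

### 4.1 Every Policy Converges

It helps to track unnormalized masses. Write $|\nu|=\sum_\theta\nu_\theta$ and define
$$\nu_0=\mu_0,\qquad \nu_{t+1}=\nu_t(1-\alpha_tr_t),\qquad \alpha_t=\frac{1-\lambda}{1-\lambda+\lambda P_t}\in[1-\lambda,1].$$

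**Lemma 1.** *Under every persuasive policy:*

1. *$\mu_t=\nu_t/|\nu_t|$, and $\langle\nu_t,w\rangle$ is nondecreasing.*
2. *$\mu_t$ converges to a limit $\mu_\infty$, and the platform's per-round utility converges to $\langle\mu_\infty,u\rangle$.*
3. *$\sum_{s<t}\big(\alpha_s-(1-\lambda)\big)\le(1-|\nu_t|)/|\nu_t|$ for every $t$.*

Scores are linear, so (1) has the same solutions at $\nu_t$ as at $\mu_t$. They obey a simple sign rule.

**Lemma 2.** *Every optimal scheme removes each label with $U<0$ and $W\le0$, and keeps each label with $U>0$ and $W\ge0$.*

### 4.2 Perfect and Strictly Positive Confusion Matrices

**Proposition 1.** *Let $Q$ be the identity and let $\mathcal P=\{\nu:0\le\nu\le\mu_0,\ \langle\nu,w\rangle\ge\langle\mu_0,w\rangle\}$. The limits of persuasive policies are exactly the points $\nu/|\nu|$ with $\nu\in\mathcal P$. If $\langle\nu,u\rangle$ has a unique maximizer $\nu^*$ on $\mathcal P$, the myopic process converges to $\nu^*/|\nu^*|$.*

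The optimal long-run utility is then a linear-fractional program, which reduces to a linear program. The second claim recovers Theorem 3 of [1] in this case.

**Proposition 2.** *Suppose that every entry of $Q$ is at least $q>0$. In the myopic process, the optimal scheme is strictly better than $h=0$ in at most*
$$\frac{1}{(1-\lambda)q}\ln\frac{\|w\|_\infty}{\langle\mu_0,w\rangle}$$
*rounds.*

If the platform chooses $h=0$ whenever this is optimal and breaks other ties computably, the limit can therefore be found by running the process.

### 4.3 Example

Take two states, popular and unpopular, with $u=w=(1,-1)$ and $\mu_0=(2/3,1/3)$. The label "unpopular" has probability $1/100$ in the first state and $1/2$ in the second. Let $o$ be the odds of the unpopular state, initially $1/2$. The platform removes this label while $o>1/50$, and it always keeps the other label.

For $\lambda=0$, each round multiplies $o$ by $50/99$. The process runs for five rounds, whereas Theorem 4 of [1] allows two. For $0<\lambda<1$, the limit has $o\le1/50$. Theorem 3 of [1] predicts the first-round share posterior, which has $o=25/99$.

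The proofs in [1] treat the map from beliefs about labels to beliefs about states as fixed. Under noise this map depends on the prior, so it changes between rounds. The next section shows that no other computable formula for the limit can replace the one in [1].

## 5 The Limit of the Myopic Process

In the following instances the user cares only about popularity. The platform shares her preferences on true posts and dislikes all false posts. Appendix B gives the construction, and Appendix C gives the proofs for this section.

**Theorem 1.** *Fix rationals $\lambda\in[0,1)$ and $\varepsilon\in(0,1/4)$, a recursively enumerable set $A\subseteq\mathbb N$, and any misinformation classifier $Q^{\mathcal M}$, for example the perfect one. There exist*

- *a finite set $\mathcal V$ and a symmetric rational matrix $Q^{\mathcal V}$ of accuracy $1-\varepsilon$,*
- *rational utilities $w(v)\in[-1,1]$, $u(\text{true},v)=w(v)$ and $u(\text{false},v)=-1$,*
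- *a computable map from $x\in\mathbb N$ to a rational prior $\mu_0$ with $\langle\mu_0,w\rangle>0$ and $0<\phi(\mu_0)\le\varepsilon$,*

*with the following properties. The myopic trajectory does not depend on the platform's tie-breaking, the scheme $h=0$ is optimal at its limit, and:*

1. *if $x\notin A$, then $\phi(\mu_\infty)\le\varepsilon\,\phi(\mu_0)$ and $\langle\mu_\infty,u\rangle>\langle\mu_0,u\rangle$;*
2. *if $x\in A$, then $\phi(\mu_\infty)\ge1-\varepsilon$ and $\langle\mu_\infty,u\rangle<\langle\mu_0,u\rangle$.*

The proof assigns a label to each transition of a counter machine. Removing a label multiplies the mass of every state by a factor close to one, so the logarithms of some small masses can store the machine's configuration. The user's total gain from these masses is a sum of exponentials in the configuration, and polynomial interpolation lets us program it. We program it so that exactly one transition label has a negative score, namely the one the machine executes next.

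Two difficulties remain. First, for $\lambda>0$ the step size $\alpha_t$ varies, and the resulting errors are never forgotten. Lemma 1(3) bounds their sum over all time. Second, the masses that carry the computation tend to zero. We amplify the outcome through a large mass of true posts to which both parties are indifferent. Their label turns negative only when the machine accepts. They are then withheld, and popular misinformation dominates what is left.

**Corollary 1.** *For every rational $\lambda\in[0,1)$, no decidable condition on rational instances is both necessary and sufficient for the myopic process to increase the platform's utility. Moreover, no computable function of the instance bounds the time after which $\phi(\mu_t)$ stays within $1/4$ of its limit.*

The construction also applies outside persuasion. Consider a population of types, each with a fixed distribution over features and an outcome in $\{-1,1\}$. In each round a learner fits the Bayes-optimal classifier and accepts the individuals predicted to be positive. The distribution of accepted types is mixed into the population as in (2), and features are drawn afresh.

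**Corollary 2.** *Fix rationals $\lambda\in[0,1)$ and $\varepsilon\in(0,1/4)$. There is a fixed finite family of types with the following property. From every initial population with positive mean outcome, the learner's error converges. Given such a rational population, it is undecidable whether the limit is at most $\varepsilon$ or at least $1/2-\varepsilon$, even under the promise that one of these holds.*

Proposition 2 shows that Theorem 1 needs zero entries in $Q$. Computational hardness needs neither zeros nor exact indifference.

**Theorem 2.** *Fix rationals $\lambda\in[0,1)$ and $\varepsilon\in(0,1/4)$ and a language $A$ in PSPACE. From an input $x$ one can compute in polynomial time a rational $\delta>0$ and an instance whose two classifiers have accuracy $1-\varepsilon$, such that the following holds. Take any instance whose prior, utilities and confusion matrices are entrywise within $\delta$ of these. Under any tie-breaking, its myopic process has $\phi(\mu_\infty)\ge1-\varepsilon$ if $x\in A$, and $\phi(\mu_\infty)\le\varepsilon$ otherwise.*

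Here $\delta$ may be exponentially small. The neighborhood contains instances with full-support priors and strictly positive confusion matrices, so predicting the limit is PSPACE-hard for those instances too.

## 6 Forward-Looking Platforms

A platform might hope to avoid Theorem 1 by planning ahead. For $\lambda=0$ this problem is also unsolvable, even when the platform cares about nothing but misinformation. The proof is in Appendix D.

**Theorem 3.** *Let $\lambda=0$. Fix a rational $\varepsilon\in(0,1/4)$, a recursively enumerable set $A\subseteq\mathbb N$, and any $Q^{\mathcal M}$. Let $u=1$ on true posts and $u=-1$ on false posts. There exist a finite set $\mathcal V$, a symmetric rational $Q^{\mathcal V}$ of accuracy $1-\varepsilon$, a rational user utility $w(v)$, and a computable map from $x\in\mathbb N$ to a rational prior with $\langle\mu_0,w\rangle>0$, such that:*

1. *if $x\in A$, some persuasive policy has $\phi(\mu_\infty)\le\varepsilon$;*
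2. *if $x\notin A$, every persuasive policy has $\phi(\mu_t)\ge1-\varepsilon$ for all $t$.*

The long-run utility is $1-2\phi(\mu_\infty)\in[-1,1]$. So no algorithm approximates its supremum within any additive error smaller than $1-2\varepsilon$.

The platform can now randomize and can remove several labels at once, so the user's incentives must enforce the computation. We arrange that, before acceptance, no label has a negative score and legal transitions have score exactly zero. Any partial or simultaneous transition makes every score strictly positive. From then on the user accepts no advice against sharing.

## 7 Discussion

The one-round problem of [1] is a linear program, and repeating it converges whenever the user starts with a strict preference for sharing. Neither fact makes the long-run outcome predictable. A good record over any computable horizon does not certify safety either: in Theorem 1, misinformation can stay negligible for longer than any computable bound and then take over.

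These are worst-case results with many popularity levels. They do not contradict the favorable experiments of [1], which use three. They show that any efficient general method for predicting the limit needs more structure than high accuracy, unless P = PSPACE. Identifying such structure is a natural next step.

We do not know whether Theorem 3 holds for $\lambda>0$, or for strictly positive confusion matrices. Its proof uses $\lambda=0$ only to make $\alpha_t$ equal to $1-\lambda$. It therefore applies to every rational $\lambda\in[0,1)$ if new content is weighted by its volume, that is, if $\mu_{t+1}\propto\lambda\mu_t+(1-\lambda)\mu_t(1-r_t)$.

## Appendix A

### Proof of Lemma 1

Suppose that $\mu_t=\nu_t/|\nu_t|$ and $\langle\nu_t,w\rangle>0$. Persuasiveness gives $\langle\mu_t(1-r_t),w\rangle\ge\langle\mu_t,w\rangle>0$, so $P_t>0$. The identity
$$\lambda+(1-\lambda)\frac{1-r_t}{P_t}=\frac{1-\lambda+\lambda P_t}{P_t}(1-\alpha_tr_t)$$
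shows that $\mu_{t+1}$ is proportional to $\nu_{t+1}$. Also,
$$\langle\nu_{t+1},w\rangle=\langle\nu_t,w\rangle-\alpha_t\sum_{\hat\theta}h_{t,\hat\theta}W_{\hat\theta}(\nu_t)\ge\langle\nu_t,w\rangle.$$
This proves (1) by induction.

The vectors $\nu_t$ are coordinatewise nonincreasing and satisfy $|\nu_t|\ge\langle\mu_0,w\rangle/\|w\|_\infty$, so $\mu_t$ converges. Finally,
$$|\nu_t|-|\nu_{t+1}|=\alpha_t(1-P_t)|\nu_t|,\qquad \alpha_t-(1-\lambda)=\lambda\alpha_t(1-P_t).$$
The first identity gives $P_t\to1$, which completes (2). Together they give $\alpha_s-(1-\lambda)\le(|\nu_s|-|\nu_{s+1}|)/|\nu_t|$ for $s<t$, and summing gives (3). ∎

### Proof of Lemma 2

Raising $h_{\hat\theta}$ in the first case, or lowering it in the second, preserves the constraint and strictly improves the objective. ∎

### Proof of Proposition 1

By Lemma 1, every $\nu_t$ lies in the closed set $\mathcal P$. Conversely, given $\nu\in\mathcal P$, choose $h_t$ with $\nu_t(1-h_t)=\nu$. Then $\nu_{t+1}-\nu=(1-\alpha_t)(\nu_t-\nu)$. Inductively, $\nu_t-\nu$ is a nonnegative multiple of $\mu_0-\nu$, so each $h_t$ is persuasive. Since $\alpha_t\ge1-\lambda$, we have $\nu_t\to\nu$.

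In round $t$, the myopic platform maximizes $\langle\nu_t(1-h),u\rangle$. The feasible vectors $\nu_t(1-h)$ form a subset of $\mathcal P$. By the same induction this subset contains $\nu^*$, so the platform follows the policy above with $\nu=\nu^*$. ∎

### Proof of Proposition 2

If the optimum of (1) is negative, every optimal $h$ has a coordinate equal to one, since otherwise it could be scaled up. Then $r_{t,\theta}\ge q$ for all $\theta$, and $|\nu_{t+1}|\le e^{-(1-\lambda)q}|\nu_t|$. The claim follows from $|\nu_t|\ge\langle\mu_0,w\rangle/\|w\|_\infty$. ∎

## Appendix B

This appendix gives the construction shared by all three theorems.

**Counter graphs.** A counter graph has locations $1,\dots,L$, integer counters $c\in\mathbb Z^D$, and a finite set $K$ of transitions. Transition $k$ leads from location $p_k$ to a different location $p'_k$ and adds $\Delta_k\in\{-1,0,1\}^D$ to the counters. One location is *accepting* and has no outgoing transition.

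Give location $p$ the *code* $\sigma(p)=p+Np^2+N^2p^3$, where $N=3L^3+1$. We write a configuration as $z=(s,c)$, where $s$ is the code of its location. Transition $k$ then adds $d_k=(\sigma(p'_k)-\sigma(p_k),\Delta_k)$. Let $S$ be the set of all codes and all numbers $\sigma(q)+\sigma(p'_k)-\sigma(p_k)$, where $q$ is a location and $k\in K$.

**Lemma 3.** *If $q\ne p_k$, then $\sigma(q)+\sigma(p'_k)-\sigma(p_k)$ is not a code. Among numbers of this form, its value determines the multiset $\{q,p'_k\}$.*

*Proof.* The sum of the codes of three locations determines their first three power sums, and hence their multiset. Adding a common term shows the same for two locations. If the number equalled $\sigma(q')$, we would get $\{q,p'_k\}=\{q',p_k\}$. This is impossible because $p_k\notin\{q,p'_k\}$. If it equals $\sigma(q')+\sigma(p'_j)-\sigma(p_j)$, then $\{q,p'_k,p_j\}=\{q',p'_j,p_k\}$. So $p_k=p_j$ and $\{q,p'_k\}=\{q',p'_j\}$. ∎

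**Levels.** Let $\mathcal E=\{0\}\cup\{e_i,2e_i:i\le D\}$, where the $e_i$ are the unit vectors. The set $\mathcal V$ consists of the following levels.

- *Memory levels* $\theta$, each with an exponent vector $b_\theta$. There is one with $b_\theta=(j,a)$ for each $0\le j<|S|$ and $a\in\mathcal E$. For each $j$ there is also a second one with $b_\theta=(j,0)$, called a *sensor*.
- One *transition level* for each $k\in K$.
- Three levels $B,H,F$, and in Theorem 1 a fourth level $Z$.

Let $n=|\mathcal V|$ and $\chi=\varepsilon/n$. Let $E\ge1$ be an integer that bounds every $|\langle b_\theta,d_k\rangle|$. Choose a rational $\beta\in(0,1)$ with $2E(1-\beta)\le(1-\lambda)\chi$, and put
$$\kappa=\beta^E,\qquad f_\theta(z)=\beta^{\langle b_\theta,z\rangle},\qquad m_{k\theta}=\kappa\beta^{\langle b_\theta,d_k\rangle}.$$
Then $1-(1-\lambda)\chi\le\kappa^2\le m_{k\theta}\le1$. In particular, $\kappa\ge3/4$ and $m_{k\theta}\ge\chi$.

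**Classifier.** The symmetric matrix $Q^{\mathcal V}$ has the off-diagonal entries
$$Q_{k\theta}=\frac{1-m_{k\theta}}{1-\lambda}\ \ (k\in K,\ \theta\text{ memory}),\qquad Q_{H\theta}=\chi\ \ (\theta\text{ memory}),\qquad Q_{B\theta}=\chi\ \ (\theta\text{ sensor}),$$
together with their transposes. All other off-diagonal entries are zero, and the diagonal makes each column sum to one. Every off-diagonal entry lies in $[0,\chi]$, so the accuracy is $1-\varepsilon$.

In each application the prior gives every level $v$ a single veracity $m(v)$, and $Q^{\mathcal V}$ never confuses levels of different veracity. A scheme $h$ on labels $(\hat m,\hat v)$ then has the same effect as the scheme $\sum_{\hat m}Q^{\mathcal M}_{\hat m,m(\hat v)}h_{(\hat m,\hat v)}$ on labels $\hat v$. So $Q^{\mathcal M}$ is irrelevant, and we identify both states and labels with levels.

**User utility.** Each application supplies a *potential*
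$$G(s,c)=\sum_{a\in\mathcal E}g_a(s)\beta^{\langle a,c\rangle},\qquad g_a:S\to\mathbb Q.$$
Let $\gamma(s)$ be $-1$ at the accepting code, $1$ at other codes, and $0$ on the rest of $S$. The numbers $\beta^s$ for $s\in S$ are distinct, so every rational function on $S$ is a polynomial in $\beta^s$ of degree less than $|S|$. We can therefore compute rationals $\omega_\theta$ such that, for all $z=(s,c)\in S\times\mathbb Z^D$,
$$\sum_{\theta\text{ sensor}}\omega_\theta f_\theta(z)=\gamma(s),\qquad\sum_{\theta\text{ memory}}\omega_\theta f_\theta(z)=-G(z). \tag{3}$$
The second sum includes the sensors. Let $\Lambda=1+\sum_\theta|\omega_\theta|$. Set $w_\theta=\omega_\theta/\Lambda$ on memory levels, $w_H=w_F=1$, and $w=0$ on all other levels.

**Prior.** Let $z_0$ be an initial configuration with nonnegative counters, and let $\zeta\in(0,\varepsilon]$ be a rational parameter. Put
$$\mu_F=\varepsilon\zeta/4,\qquad\mu_H=\varepsilon\mu_F/8,\qquad\ell=\chi\mu_H/4,\qquad\eta=\ell/n.$$
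Levels $F$ and $H$ have masses $\mu_F$ and $\mu_H$. Level $Z$, if present, has mass $\zeta$. Memory level $\theta$ has mass $\eta f_\theta(z_0)\le\eta$, and each transition level has mass $\eta$, so these levels total at most $\ell$. Level $B$ has the remaining mass $\mu_B$. This is at least $1-2\zeta$, and at least $1-\zeta$ if $Z$ is absent. Note that $\langle\mu_0,w\rangle\ge\mu_F-\ell>0$.

Define the *ideal vector* $\xi^{t,z}$ on memory levels by $\xi^{t,z}_\theta=\eta\kappa^tf_\theta(z)$. The scores $W_k$ and $W_B$ depend only on memory masses, since the other levels that emit these labels have $w=0$.

**Lemma 4.** *Let $z=(s,c)$, where $s$ is a code.*

1. *$\xi^{t,z}_\theta\big(1-(1-\lambda)Q_{k\theta}\big)=\xi^{t+1,z+d_k}_\theta$ for every $k\in K$ and every memory level $\theta$.*
2. *The scores at the ideal vector are*
$$W_k(\xi^{t,z})=\frac{\eta\kappa^t}{(1-\lambda)\Lambda}\big(\kappa G(z+d_k)-G(z)\big),\qquad W_B(\xi^{t,z})=\frac{\chi\eta\kappa^t}{\Lambda}\gamma(s).$$
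3. *Under every persuasive policy, levels $F$ and $H$ together lose at most $\ell$ of their mass. The labels $F$, $H$ and all memory labels always have $W\ge\chi\mu_H/2$.*

*Proof.* Part 1 is the definition of $m_{k\theta}$. It gives $(1-\lambda)W_k=\sum_\theta w_\theta(\xi^{t,z}_\theta-\xi^{t+1,z+d_k}_\theta)$, so part 2 follows from (3).

Lemma 1 gives $\langle\mu_0-\nu_t,w\rangle\le0$. Only memory levels can have negative $w$, and there $w\ge-1$. So $F$ and $H$ lose at most $\ell$. Each label in part 3 is emitted with probability at least $\chi$ by $F$ or by $H$. Its score is therefore at least $\chi(\mu_H-\ell)-\ell\ge\chi\mu_H/2$. ∎

## Appendix C

### Proof of Theorem 1

**The machine.** There is a deterministic counter machine that, started with $x$ in its first counter and zero in the others, accepts if $x\in A$ and runs forever otherwise [14]. Its counters stay nonnegative. By inserting extra locations, we may assume that each location is of one of three kinds.

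- A *plain* location has one outgoing transition.
- A *test* $p$ of counter $i$ has two outgoing transitions, both with $\Delta=0$. The machine moves to $p^0$ if $c_i=0$ and to $p^+$ otherwise. These two targets are distinct and plain, and they are entered only from $p$.
- A *terminal* location has no outgoing transition.

Let $z_0,z_1,\dots$ be the run. Levels $F$ and $Z$ are false and all others are true. Thus $U=W$ for every label other than $F$ and $Z$.

**The potential.** Let $\tau=(1+\beta)/2$ and $G=\kappa/(1-\kappa)+\psi$, where
$$\psi(s,c)=\begin{cases}1+\tau-\beta^{c_i}&s=\sigma(p^0)\text{ for a test }p\text{ of counter }i,\\ 1-\tau+\beta^{c_i}&s=\sigma(p^+)\text{ for such a test},\\ 0&s\text{ is any other code},\\ 7&s\text{ is not a code}.\end{cases}$$
For $z$ on the run we have $0\le\psi(z)\le2$, and
$$\kappa G(z+d_k)-G(z)=\kappa\big(\psi(z+d_k)-1\big)-\psi(z).$$
There are three cases.

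- If $k$ does not leave the current location, then $\psi(z+d_k)=7$ by Lemma 3. The expression is at least $5/2$.
- If $k$ leaves the current location and that location is plain, the expression is at most $-\kappa$.
- At a test, the expression is $\kappa(\tau-\beta^{c_i})$ for the move to $p^0$, and the negative of this for the move to $p^+$.

Put $g=(1-\beta)/4$. In all cases the expression is at most $-g$ if the machine executes $k$ next, and at least $g$ otherwise. By Lemma 4, at $\xi^{t,z_t}$ the next transition is the only transition with a negative score. The label $B$ is negative only at acceptance, and
$$|W_k|\ge g\eta\kappa^t/\Lambda,\qquad|W_B|=\chi\eta\kappa^t/\Lambda. \tag{4}$$
Set $\zeta=g/(8\Lambda)$. Since $1-\beta\le\chi$, we have $\zeta\le\varepsilon/32$, so $\phi(\mu_0)=\zeta+\mu_F\le\varepsilon$. Only the prior depends on $x$.

**Before the machine stops.** We claim that in each round $t$ in which the machine executes a transition $k_t$, the platform removes $k_t$ and keeps every other label except $F$ and $Z$.

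Assume this for all rounds before $t$. Then level $B$ has lost no mass, so $|\nu_t|\ge1-2\zeta$. Lemma 1(3) gives
$$\sum_{s<t}\big(\alpha_s-(1-\lambda)\big)\le4\zeta. \tag{5}$$
In round $s$, the mass of a memory level $\theta$ is multiplied by $1-\alpha_sQ_{k_s\theta}$ instead of $m_{k_s\theta}$. Because $Q_{k\theta}\le\chi\le m_{k\theta}$, the ratio of these two factors lies between $1-(\alpha_s-(1-\lambda))$ and $1$. Hence, on memory levels,
$$(1-4\zeta)\,\xi^{t,z_t}\le\nu_t\le\xi^{t,z_t}. \tag{6}$$

On the run we have $f_\theta\le1$. Also $\sum_\theta|w_\theta|\le1$ over memory levels. So each of $W_k$ and $W_B$ differs from its ideal value by at most
$$4\zeta\chi\eta\kappa^t=\frac{g\chi\eta\kappa^t}{2\Lambda},$$
which is at most half of either bound in (4). These scores therefore have their ideal signs. The label $H$ and the memory labels are positive by Lemma 4(3). Lemma 2 now proves the claim for round $t$. The estimate (6) and the signs also hold in the round in which the machine stops.

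**After acceptance.** Suppose that the machine accepts at time $T$. We claim that in every round $t\ge T$ the platform removes $B$ and keeps every other label except $F$ and $Z$.

Assume this for rounds $T,\dots,t-1$. The sensor masses have then been multiplied by the common factor $\vartheta=\prod_{T\le s<t}(1-\alpha_s\chi)\in(0,1]$, and the other memory masses have not changed. So $W_B(\nu_t)=\vartheta W_B(\nu_T)<0$.

No transition leaves the accepting location. By (3) and Lemma 3, the sensors therefore contribute the negative amount $-\eta\kappa^T/((1-\lambda)\Lambda)$ to each $W_k(\xi^{T,z_T})$. Scaling them by $\vartheta$ only increases these ideal scores. The bound (6) continues to hold relative to the scaled ideal vector, so every $W_k$ stays positive. Lemma 2 proves the claim. In each such round the mass of $B$ is multiplied by at most $1-(1-\lambda)/2$, so it tends to zero.

**The remaining labels.** While level $Z$ has positive mass, its label has $U<0$ and $W=0$ and is removed. So its mass tends to zero. The label $F$ has $U<0$ and $W>0$, so $h_F$ takes the largest value that the constraint allows. The trajectory is therefore unique.

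**The limit.** Initially $-2\zeta\le\langle\mu_0,u\rangle\le-\zeta$.

If $x\notin A$, level $B$ keeps its mass $\mu_B\ge1/2$. Hence
$$\phi(\mu_\infty)\le2\mu_F\le\varepsilon\phi(\mu_0),\qquad\langle\mu_\infty,u\rangle\ge-2(\mu_F+\ell)\ge-\varepsilon\zeta>\langle\mu_0,u\rangle .$$
If $x\in A$, Lemma 4(3) gives
$$1-\phi(\mu_\infty)\le\frac{\mu_H+\ell}{\mu_F-\ell}\le\frac\varepsilon2,\qquad\langle\mu_\infty,u\rangle\le-1+\varepsilon<\langle\mu_0,u\rangle .$$

In the first case all memory masses tend to zero, by (6). In the second case the sensor masses do, and the transition scores stay nonnegative. In both cases no label has $W<0$ at the limit, and the only label with $U<0$ is $F$, which has $W>0$. So $h=0$ is optimal there. ∎

### Proof of Corollary 1

Apply Theorem 1 with $A$ the halting set and $Q^{\mathcal M}$ the identity. A decidable necessary and sufficient condition would decide $A$. So would a computable bound on the time, since $\phi(\mu_t)$ can be computed exactly and the limit is either at most $1/16$ or at least $3/4$. ∎

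### Proof of Corollary 2

Use the construction for the halting set, without $Z$ and with $u=w$ on every level. Types are levels and features are labels. The outcome of type $\theta$ has mean $w_\theta$ and is conditionally independent of the feature.

A Bayes-optimal classifier rejects the labels with $W<0$ and accepts those with $W>0$, so it is a persuasive scheme. The population converges by Lemma 1, and the Bayes error is continuous in the population. The proof of Theorem 1 applies, with the label $F$ now kept.

If the machine accepts, the limiting error is at most $\ell/\mu_F\le\varepsilon$, because $F$ and $H$ have outcome $1$. Otherwise type $B$, whose outcome is a fair coin, keeps mass at least $1-\zeta$. The error is then at least $1/2-\varepsilon$. ∎

### Proof of Theorem 2

**The instance.** Take a polynomial-space Turing machine over a binary tape that decides $A$. Simulate it by a counter machine with one counter per tape cell, whose locations record the state and the head position. This machine has polynomial size. It reaches an accepting or a rejecting terminal location at some time $T\le T_{\max}=2^{\mathrm{poly}}$.

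Apply the construction of Theorem 1 without $Z$. Require also that $ET_{\max}(1-\beta)\le1/2$, so that $\kappa^{T_{\max}}\ge1/2$. Let $Q^{\mathcal M}$ have off-diagonal entries $\varepsilon$. The scores of a label $(\hat m,\hat v)$ are then those of $\hat v$ multiplied by $\varepsilon$ or $1-\varepsilon$.

The codes, $n$ and $E$ are polynomially bounded, and $\beta$ can be chosen with polynomially many bits. So the interpolation takes polynomial time, and $g,\zeta,\eta,1/\Lambda\ge2^{-\mathrm{poly}}$. Choose a polynomially bounded $T'$ with $(1-(1-\lambda)/2)^{T'}\le\mu_H$.

Consider any instance within $\delta$ of this one, with masses $\tilde\nu_t$ and step sizes $\tilde\alpha_t$. Call a quantity *negligible* if it is $O(n^2(T_{\max}+T')\delta)$, with an absolute constant. We can choose $\delta=2^{-\mathrm{poly}}$ so that negligible quantities are less than half of $\ell$ and less than half of each score bound below.

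The perturbed user still strictly prefers sharing. States outside the original support have negligible total mass. The proof of Lemma 4(3) shows that $F$ and $H$ lose at most $\ell$ plus a negligible amount, at all times. Up to negligible error, the labels with $\hat v\in\{F,H\}$ and the memory labels thus have $W\ge\varepsilon\chi\mu_H/2$.

**The decisions are unchanged.** We show that on labels with $\hat v\ne F$, the perturbed platform makes the decisions described in the proof of Theorem 1. We need this for rounds $t<T$, and for $t<T+T'$ if the machine accepts.

Assume it for the rounds before $t$. On memory levels and $B$, define $\nu'_t$ from the unperturbed prior and matrix, these decisions, and the step sizes $\tilde\alpha_s$. In each round, the withholding probabilities of these states differ from the unperturbed ones by $O(n\delta)$. Masses are products of numbers in $[0,1]$, so $\tilde\nu_t-\nu'_t=O(n(T_{\max}+T')\delta)$ in each of these coordinates.

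In particular, for $t\le T$ we have $|\tilde\nu_t|\ge1-2\zeta$, because $\mu_B\ge1-\zeta$. So (5) holds for the $\tilde\alpha_s$. The score estimates in the proof of Theorem 1 use the step sizes only through (5) and $\alpha_s\in[1-\lambda,1]$. They therefore apply to $\nu'_t$.

Since $\kappa^T\ge1/2$ and $\vartheta\ge2^{-T'}$, the transition labels and the $B$ labels have the required signs at $\nu'_t$, with absolute value at least
$$\varepsilon\,2^{-T'}g\chi\eta/(4\Lambda).$$
Their perturbed scores $U$ and $W$ differ negligibly from these values. For the $H$ labels and the memory labels, $U$ and $W$ also differ negligibly, so both are positive. Lemma 2 completes the induction. The same estimates give the signs in round $T$.

**The limit.** If the machine rejects, every label has $W>0$ in round $T$. Only $h=0$ is persuasive, so the process stops with $\phi\le(\mu_F+\ell)/(1-2\zeta)\le\varepsilon$.

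If the machine accepts, the total mass of true posts is at most $3\mu_H$ after $T'$ further rounds, and it never increases. Level $F$ always keeps mass at least $\mu_F/2$. Hence $1-\phi(\mu_\infty)\le6\mu_H/\mu_F\le\varepsilon$. ∎

## Appendix D

### Proof of Theorem 3

**The machine.** We use a nondeterministic machine with counters in $\mathbb Z$. A location may carry a *check* $c_i=0$, and a configuration is *valid* if its location has no check or its check holds. Runs must consist of valid configurations.

Such a machine simulates the deterministic machine for $A$ by the usual guess-and-check argument. At a test of $c_i$ it guesses the branch. The zero branch checks $c_i=0$. The positive branch uses an auxiliary counter $y$, initially zero, and runs as follows.

1. Decrement $c_i$.
2. Any number of times, decrement $c_i$ and increment $y$. Then check $c_i=0$.
3. Any number of times, decrement $y$ and increment $c_i$. Then check $y=0$.
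4. Increment $c_i$.

This can be completed exactly when $c_i\ge1$, and every completion restores both counters. So an accepting run exists if and only if $x\in A$.

By inserting extra locations, we may assume that the initial location has no check and that each location has at most two outgoing transitions. A location with two is a *fork*, and its targets are its *prongs*. We may also assume that the two prongs of a fork are distinct, that prongs carry no check, and that no fork is a prong.

**The instance.** Use Appendix B without $Z$ and with $\zeta=\varepsilon$. Level $F$ is true and all other levels are false. Define the potential as follows.

- At the code of a location with check $c_i=0$, let $G=(1-\beta^{c_i})^2$.
- At every other code, let $G=0$.
- At a non-code $\sigma(q)+\sigma(p'_k)-\sigma(p_k)$, let $G$ be $1$ plus three times the number of prongs in the multiset $\{q,p'_k\}$. This is well defined by Lemma 3.

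Then $G\ge0$, and $G$ vanishes exactly on valid configurations. For valid $z$, Lemma 4 gives
$$W_k(\xi^{t,z})=\frac{\eta\kappa^{t+1}}{\Lambda}G(z+d_k)\ge0. \tag{7}$$
Equality holds exactly when $k$ is *legal*, meaning that it leaves the current location and $z+d_k$ is valid. Since $\lambda=0$, every $\alpha_t$ equals $1$.

**If $x\in A$.** The platform follows an accepting run and removes one legal transition label in each round. These schemes are persuasive by (7), and the memory masses stay ideal by Lemma 4(1). At acceptance $W_B<0$. Removing the label $B$ scales all sensors equally, so the platform can remove it in every later round. The mass of $B$ tends to zero, and $\phi(\mu_\infty)\le(\mu_H+\ell)/\mu_F\le\varepsilon$.

**If $x\notin A$.** Call a mass vector *exact* if its memory part is $\xi^{t,z}$ for a configuration $z$ reached by a run of length $t$. Call it *frozen* if every label has $W>0$. At a frozen vector only $h=0$ is persuasive. We show that every persuasive policy stays among exact and frozen vectors and never reduces the mass of $B$.

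The initial vector is exact. At an exact vector, $z$ is not accepting, so $W_B>0$. By (7) and Lemma 4(3), all scores are nonnegative, and only legal transitions have score zero. A persuasive scheme is therefore supported on legal transitions and leaves the mass of $B$ unchanged. If there is no legal transition, the vector is frozen.

*Case 1: $z$ is not at a fork.* There is a single legal transition $k$, and the new memory part is
$$(1-h_k)\,\xi^{t,z}+h_k\,\xi^{t+1,z+d_k}.$$
This is exact if $h_k\in\{0,1\}$. Suppose that $0<h_k<1$. Each transition has a nonnegative score at both ideal vectors. It has score zero at no more than one of them, because their locations differ. The label $B$ is positive at both. So the new vector is frozen.

*Case 2: $z$ is at a fork.* Both outgoing transitions are legal. Let them lead to $z'$ and $z''$, and let $h',h''\in[0,1]$ be their weights in the scheme. The new memory part is
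$$(1-h'-h'')\,\xi^{t,z}+h'\,\xi^{t+1,z'}+h''\,\xi^{t+1,z''}.$$
This is exact at the corners $(0,0)$, $(1,0)$ and $(0,1)$ of the unit square. The score $W_B$ is a positive multiple of $1-(1-\kappa)(h'+h'')\ge2\kappa-1>0$.

Fix a transition $k$. Its score is affine in $(h',h'')$. It is nonnegative at the three exact corners, and it is zero at no more than one of them, because their locations are distinct. At the corner $(1,1)$ it is a positive multiple of
$$-G(z+d_k)+\kappa G(z'+d_k)+\kappa G(z''+d_k).$$
Let $\iota=1$ if $p'_k$ is a prong, and $\iota=0$ otherwise. Then $G(z+d_k)\le1+3\iota$: it is zero if $k$ leaves the fork, and otherwise the bound holds because the fork is not a prong. At least one of the two prongs differs from $p_k$, and it contributes $\kappa(4+3\iota)$. Since $\kappa\ge3/4$, the displayed quantity is positive.

So the score of $k$ is positive on the whole square, except possibly at one exact corner. Every choice of $(h',h'')$ other than the three exact corners therefore gives a frozen vector.

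It follows that $B$ keeps its mass under every persuasive policy. Hence $1-\phi(\mu_t)\le\mu_F/\mu_B\le\varepsilon$ for all $t$. ∎
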